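# Perpetual turnover among competing markets: Neither market coexistence nor single market dominance

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Models of traders who learn where to trade are usually classified by their steady states, in which either several markets coexist or one dominates. We show that, in the double auction model of Nicole, Alorić and Sollich, this classification cannot be extended to the long-time dynamics. We use the exact learning rule for an infinite population with two classes of traders. For every number $M\ge2$ of markets and every $\varepsilon>0$, we construct an open set of market biases and buying preferences for which, starting from zero attractions, the share of *every* market falls below $\varepsilon$ infinitely often. With two markets, a near-monopoly passes back and forth forever.

In these examples the markets have similar biases towards buyers, and both classes have a mild preference for selling. Any memory length $1/r\ge2$ is allowed, provided the intensity of choice is at least a sufficiently large power of it. Under the same conditions, identical markets behave in this way from almost every fully loyal initial state.

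## 2 Introduction

Does competition between trading venues end in consolidation or in fragmentation? The question presumes that competition settles down. Equilibrium analyses, such as that of Ellison *et al.* [5], describe the possible resting points. Whether adaptive traders reach one is a separate matter.

We study this in the model of Alorić *et al.* [2], where zero-intelligence traders choose between double auctions by reinforcement learning. For two markets, Nicole and Sollich [4] related its steady states to Nash equilibria. Alorić and Sollich [3] found long-lived fragmented states that eventually give way to consolidated ones.

Nicole, Alorić and Sollich [1] went on to three and more markets. They found that identical fair markets coexist with equal shares, while dominance is typical when the markets differ. They also remarked that a steady state could in principle be obtained by following the dynamics from zero attractions. The natural strengthening of these findings would be a theorem that learning always leads to coexistence or to dominance. A much weaker statement would be that at least one market keeps a share bounded below in terms of the number of markets alone.

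We show that even the weaker statement is false, for every number of markets and on an open set of parameters. In our examples one class of traders keeps leaving the markets where the other class gathers, and the other class keeps following. As a result, every market collapses again and again. This does not contradict the phase diagrams of [1], which concern a different population and moderate intensities of choice. It limits how far their conclusions can be generalised.

Failure of learning to converge is familiar from Shapley's example [6], from experience-weighted attraction learning in random games [7], and from predictor choice at high intensity [8]. Cycles in which one group follows another are an old explanation of fashion [9]. The closest mean field result we know is that of Collet *et al.* [10]. They find a Hopf bifurcation in a two-population Curie–Weiss model whose cross couplings have opposite signs. Here the couplings cannot be chosen freely, because they come from the auction, and both classes have the same memory and intensity of choice. Our result also concerns motion of large amplitude among arbitrarily many markets. To our knowledge, non-convergence has not been established before in the model of [1–4].

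From [1,4] we take the idea, based on Freidlin–Wentzell theory [11], of describing loyalty groups through exponentially rare transitions. We estimate these transitions directly, without a Fokker–Planck approximation.

## 3 Agent based model

We use the model of [1] in the limit of infinitely many traders.

***Traders.*** There are two classes $c=1,2$, of sizes $\nu_1=\nu$ and $\nu_2=1-\nu$. In each round a trader of class $c$ buys with probability $p_c$ and otherwise sells. Bids and asks are independent Gaussians with unit variance and means $\mu_b$ and $\mu_a$. The difference $\Delta=\mu_b-\mu_a>0$ is fixed. An executed order scores its distance from the trading price. Any other order scores zero.

***Markets.*** Market $m\in\{1,\dots,M\}$ has bias $\theta_m$ and price $\mu_a+\theta_m\Delta$. Asks below the price and bids above it are valid. These events have probabilities
$$Q(\theta_m)=\Phi(\theta_m\Delta),\qquad R(\theta_m)=\Phi((1-\theta_m)\Delta),$$
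where $\Phi$ is the standard normal distribution function. Valid orders are paired at random until one side is exhausted.

***Learning rules.*** A trader with attractions $\mathbf A$ chooses market $m$ with probability proportional to $e^{\beta A_m}$. After scoring $S$ there, the trader updates
$$\mathbf A\mapsto(1-r)\mathbf A+rS\,\mathbf e_m .$$
Let $X_{cm}(s)$ be the probability that a trader of class $c$ chooses $m$ in round $s$. The *share* of market $m$ is $\sum_c\nu_cX_{cm}$, and its fraction of buyers is
$$\phi_m=\frac{\sum_c\nu_cp_cX_{cm}}{\sum_c\nu_cX_{cm}} .\tag{1}$$
These fractions determine the score distributions in round $s$. The attraction distributions therefore evolve deterministically, according to the master equation of [1,2].

### 3.1 The example

Choose a reference bias $\theta_0\in(0,\frac12)$ and a population with $0<\nu<1$ such that
$$\frac{Q(\theta_0)}{Q(\theta_0)+R(\theta_0)}<p_2<p_1<\frac12,\qquad z_+:=\frac{M\nu}{M\nu+1-\nu}<2p_2 .\tag{2}$$
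This is possible for every $M$, $\nu$ and $\theta_0$, by taking $p_1$ and $p_2$ close enough to $\frac12$. For instance, the values $\Delta=1$, $\theta_0=0.3$, $\nu=\frac12$ and $(p_1,p_2)=(0.49,0.46)$ satisfy (2) for all $M\le11$.

We always have $\phi_m\in[p_2,p_1]$. For biases near $\theta_0$, valid bids therefore outnumber valid asks. A seller trades with probability $Q(\theta_m)$ and a buyer with probability $Q(\theta_m)(1-\phi_m)/\phi_m$. The execution probability of class $c$ is thus
$$t_{cm}=Q(\theta_m)\,g(p_c,\phi_m),\qquad g(p,\phi)=1+p\Big(\frac1\phi-2\Big).\tag{3}$$

We consider two kinds of initial condition.

- **(a)** All attractions are zero, and the biases $\theta_m$ are not all equal.
- **(b)** A fraction $\omega_{cm}>0$ of class $c$ starts at $\mathbf A=\mathbf e_m$, with $\sum_m\omega_{cm}=1$. The numbers $t_{2m}$, computed from (1) and (3) with $X=\omega$, are not all equal.

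**Theorem.** *Let $M\ge2$ and $0<\varepsilon<1/M$, and assume (2). There are a neighbourhood $\Theta$ of $(\theta_0,\dots,\theta_0)$ and constants $c_0,C_0>0$ with the following property. Fix biases in $\Theta$ and an initial condition satisfying (a) or (b). Then there is a $K$, depending on these data, such that for all $0<r\le\frac12$ and all $\beta\ge r^{-K}$:*

1. *In every window of $\beta^{C_0/r}$ consecutive rounds, each market has share below $\varepsilon$ at least once.*
2. *In every such window, some market has share below $\beta^{-c_0/r}$ at least once.*
3. *From round $r^{-1}\log\beta$ onwards, the fraction of traders who change market between consecutive rounds is below $\beta^{-c_0/r}$.*

The shares sum to one, so by part 1 they do not converge, and the largest market changes infinitely often. For $M=2$, each share exceeds $1-\varepsilon$ infinitely often. Part 3 shows that this happens although the traders are strongly loyal.

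The condition in (b) excludes only a null set of weights. Indeed $t_{2m}$ strictly decreases with $\omega_{1m}$, so for given class 2 weights at most one vector of class 1 weights is excluded. For identical markets, (b) says only that the two weight vectors differ. Both may be arbitrarily close to equal sharing. Exchanging buyers and sellers gives the corresponding theorem for $\theta_0>\frac12$.

The following informal picture guides the proof. A loyal trader leaves a market only after a long run of failed orders. By (3), both classes do better where there are fewer buyers. At any given market class 2 fails more often, so it leaves much sooner. Its departure makes the market worse, and eventually class 1 follows. Because class 1 is more sensitive to the fraction of buyers, the emptied market is resettled mainly by class 2. It then becomes attractive, and the next collapse begins.

## 4 Analysis

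### 4.1 Flows between loyalty groups

It suffices to prove the theorem for all sufficiently late terms of an arbitrary sequence $(r,\beta)$ with $r\le\frac12$ and $\log\beta/\log(1/r)\to\infty$. The large parameter is
$$n=\frac{\log\beta}{-\log(1-r)},\qquad \beta^{1/(2r)}\le e^n\le\beta^{1/r}.$$
This is the number of failed orders that reduces an attraction from $1$ to $1/\beta$. We write $a\lesssim b$ for $a\le e^{o(n)}b$. All error terms are uniform in time.

Suppose class 1 makes up a fraction $z$ of a market, so that $\phi=p_2+z(p_1-p_2)$. Define the *barriers*
$$U_m(z)=-\log(1-t_{1m}),\qquad V_m(z)=-\log(1-t_{2m}).$$
Since $U_m>V_m$, we call class 1 *slow* and class 2 *fast*.

A trade is *good* if it scores at least $1/n$. A trader's *home* is the market of the most recent good trade. Before the first good trade, the home is market 1 in case (a) and the initial market in case (b). Let $x_m$ and $y_m$ be the masses of slow and fast traders with home $m$, so that $\sum x_m=\nu$ and $\sum y_m=1-\nu$. Put
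$$z_m=\frac{x_m}{x_m+y_m},\qquad w_m=\frac{y_m}{x_m}.$$

**Proposition 1.** *Let the biases be sufficiently near $\theta_0$, and assume (a) or (b). There is an integer $T=n+o(n)$ with the following property. Divide the rounds from $s_0=2\lceil n^2\rceil$ onwards into blocks of length $T$. For every block and all $j\ne m$, the masses with home $m$ at its start and home $j$ at its end are*
$$x_m\,e^{-n(U_m(z_m)+o(1))}\ \text{ (slow)},\qquad y_m\,e^{-n(V_m(z_m)+o(1))}\ \text{ (fast)}.\tag{4}$$
*Here $x_m,y_m,z_m$ are evaluated at the start of the block. Throughout the block, the share of $m$ is $(1+o(1))(x_m+y_m)$. Moreover, part 3 of the theorem holds for any $c_0\le\frac14$.*

**Proposition 2.** *Under the same assumptions, at round $s_0$ all $x_m$ and $y_m$ are bounded below by a positive constant. So is $\max_mV_m(z_m)-\min_mV_m(z_m)$.*

The proofs are in Appendices A and B. In Sections 4 and 5 we measure time in blocks, and we call the quantities (4) *flows*. We use three consequences of (4) and conservation of mass.

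- **(F1)** The outflow of either class from a market is $\lesssim$ its flow to any one other market.
- **(F2)** Over any period, the flows of a class into and out of a set of markets differ by at most $1$.
- **(F3)** Split the markets into $\mathcal L\ne\emptyset$ and $\mathcal S$, and fix a period. Let $G$ be the initial slow mass of $\mathcal S$ plus the total slow outflow from markets in $\mathcal L$. Then the slow mass of $\mathcal S$ stays at most $G$, and the total slow outflow from all markets is $\lesssim G$.

For (F3), note that the total slow flow from $\mathcal S$ to $\mathcal L$ is at most $G$, and apply (F1).

### 4.2 Barriers and choice of constants

Write $U,V$ for the barriers at bias $\theta_0$, and put $D=U-V>0$. The derivative in $z$ of the barrier of class $c$ is
$$-\frac{(p_1-p_2)\,Q(\theta_0)}{\phi^2}\cdot\frac{p_c}{1-t_c},$$
where $t_c=Q(\theta_0)g(p_c,\phi)$. Since $p_1>p_2$ and $t_1>t_2$, the derivatives $U'$, $V'$ and $D'$ are all negative.

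Next put $\phi_+=p_2+z_+(p_1-p_2)$. The inequality $V(z_+)>U(1)$ means $g(p_2,\phi_+)>g(p_1,p_1)$. This rearranges to $z_+<2\phi_+$, which follows from (2). We can therefore fix $0<\kappa\le\min(\nu,1-\nu)$ such that, on $[0,1]$,
$$\kappa\le-U',\,-V',\,-D'\le1/\kappa,\qquad D\ge\kappa,\qquad V(z_+)-U(1)\ge\kappa .\tag{5}$$
The functions $\tilde U(w)=U(\frac1{1+w})$ and $\tilde V(w)=V(\frac1{1+w})$ have slopes in $[\kappa/4,1/\kappa]$ for $0\le w\le1$.

Set
$$\lambda=\frac2\varepsilon,\qquad B=(4\lambda)^M,\qquad \gamma=\frac{10M}{\kappa^2},\qquad \Lambda=\frac{10\gamma}{\kappa^2},$$
$$u_2=\frac{\kappa^3}{100M},\qquad u_1=\frac{u_2}{B},\qquad u_0=\frac{u_1}{2B},\qquad \xi_0=\frac{\kappa u_0}{100},\qquad \eta=\frac{\xi_0}{\Lambda^{M}} .$$
Choose $\Theta$ so small that (3) and the two propositions apply, and that
$$|U_m-U|\le\eta,\qquad |V_m-V|\le\eta\qquad\text{for all }m.$$
These choices can be made locally uniformly in $(p_1,p_2,\nu)$. The examples therefore fill an open set of biases and populations jointly.

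We call a market *deserted* if $w_m\le u_0$, meaning that almost all of its fast traders have gone.

## 5 General number of markets *M*

With many markets, the order of the collapses may depend on the prefactors that (4) leaves undetermined. We therefore use arguments that hold for all values of these prefactors.

### 5.1 How a market becomes deserted

Given $\xi>0$, call a market *visible* if $x_m+y_m\ge e^{-2n\xi}$. The *spread* is the difference between the largest and smallest fast barriers $V_m(z_m)$ among visible markets. The first lemma says that an imbalance between markets leads to a desertion.

**Lemma 1.** *Fix $0<\xi\le\xi_0$. Suppose that at some time the markets split into a set $\mathcal L$ with $x_m\gtrsim e^{-n\xi}$ and a possibly empty set $\mathcal S$ with $x_m\lesssim e^{-3n\xi}$. Suppose also that the spread exceeds $5M\xi$. Then a market in $\mathcal L$ is deserted within $e^{O(n)}$ blocks. Until then, the total slow outflow from all markets is $\lesssim e^{-3n\xi}$.*

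*Proof.* Order the initially visible markets by fast barrier, and take the lowest gap exceeding $5\xi$. Let $\mathcal E$ be the markets below the gap and $\mathcal F$ those above it. Let $\alpha$ be the largest fast barrier in $\mathcal E$.

Some market in $\mathcal L$ has $z_m\ge\nu-o(1)$, so $\alpha\le V(\nu)+\eta+5M\xi+o(1)$. A visible market in $\mathcal S$ has $z_m=o(1)$, so its fast barrier is at least $V(\nu)+\kappa^2-\eta-o(1)$. Hence $\mathcal E\subset\mathcal L$.

Stop at the first of three events:

- $\tau=e^{n(\alpha+2\xi)}$ blocks have passed;
- a market in $\mathcal L$ is deserted;
- a market in $\mathcal F$ has fast barrier below $\alpha+4\xi$.

Until the stop, the total fast outflow from $\mathcal F$ is $\lesssim e^{-2n\xi}$. Each market in $\mathcal F$ also keeps at least $1-o(1)$ times its initial fast mass. By (F2) the fast flow into $\mathcal F$ is at most $2$. By (F1) the total fast outflow from all markets is then $\lesssim1$.

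At a market that is not deserted, $x_m<y_m/u_0$. Its slow outflow is therefore $\lesssim e^{-n(\kappa-2\eta)}$ times its fast outflow. So the total slow outflow from $\mathcal L$ is $\lesssim e^{-n\kappa/2}$, and (F3) gives the stated bound $e^{-3n\xi}$.

In particular, every $x_m$ changes by $\lesssim e^{-3n\xi}$. It follows that $z_m$ increases by at most $o(1)$ for $m\in\mathcal F$. This excludes the third event.

The fast mass in $\mathcal E$ can increase only by the outflow from $\mathcal F$ and by the mass of the initially invisible markets. Both are $\lesssim e^{-2n\xi}$. So at each time there is an $m\in\mathcal E$ whose fast mass has increased by at most $o(x_m)$, and its fast barrier is at most $\alpha+o(1)$. As it is not deserted, $y_m\gtrsim e^{-n\xi}$. It therefore sends fast mass $\gtrsim e^{-n(\alpha+\xi)}$ into $\mathcal F$ in that block.

Over $\tau$ blocks this would total $\gtrsim e^{n\xi}$, contradicting the bound $2$. So the stop is caused by a desertion. ∎

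The next lemma shows that a nearly empty market cannot remain in balance with the others. This is where we use $D'<0$, the greater sensitivity of the slow class.

**Lemma 2.** *Suppose that at some time one market has $x_m<e^{-n\xi_0}$. Then there is a $\xi\in\{\xi_0\Lambda^{-1},\dots,\xi_0\Lambda^{-M}\}$ such that, within $e^{O(n)}$ blocks, a market with slow mass $\gtrsim e^{-n\xi}$ is deserted. Until then, the total slow outflow from all markets is $\lesssim e^{-3n\xi}$.*

*Proof.* The $M$ intervals $[e^{-n\Lambda\xi},e^{-n\xi})$ are disjoint and contain at most $M-1$ of the $x_m$. Choose $\xi$ so that its interval contains none, and note that $\eta\le\xi$ and $\Lambda\xi\le\xi_0$. The markets split into two nonempty sets, $\mathcal L$ with $x_m\ge e^{-n\xi}$ and $\mathcal S$ with $x_m<e^{-n\Lambda\xi}$.

Call a time *calm* if no market in $\mathcal L$ is deserted and the spread is at most $5M\xi$. At a calm time, the $z_m$ of the visible markets differ by at most $(5M+2)\xi/\kappa$. Their mass-weighted mean is $\nu+o(1)$. So each visible market satisfies
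$$z_m\ge\nu/2,\qquad |U_m(z_m)-U(\nu)|\le\gamma\xi,\qquad |V_m(z_m)-V(\nu)|\le\gamma\xi .\tag{6}$$

Consider the initial stretch of calm times, cut off after $\tau=e^{n(U(\nu)-\Lambda\xi)}$ blocks. As long as the markets of $\mathcal L$ remain visible, (6) and (F3) give
$$\text{slow mass of }\mathcal S\ \lesssim\ e^{-n(\Lambda-\gamma)\xi},\qquad \text{total slow outflow}\ \lesssim\ e^{-n(\Lambda-\gamma)\xi}.\tag{7}$$
Since $\Lambda-\gamma>3$, the markets of $\mathcal L$ keep $x_m\gtrsim e^{-n\xi}$ and do remain visible. If calm ends before the cutoff, then either a market in $\mathcal L$ is deserted or Lemma 1 applies. In both cases we are done.

Suppose instead that calm lasts for $\tau$ blocks, and fix $b\in\mathcal S$. By (6) and (7), $b$ is never visible. The market with the most fast traders is always visible. So the fast inflow to $b$ is
$$\gtrsim I:=\tau\,e^{-n(V(\nu)+\gamma\xi)}=e^{n(D(\nu)-\Lambda\xi-\gamma\xi)} .$$
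As $I$ is exponentially large, (F2) shows that the fast outflow from $b$ is also $\gtrsim I$.

Put $z'=\nu+\kappa\Lambda\xi/2<1$, and split this outflow according to the value of $z_b$.

- If $z_b\le\nu/2$, the fast barrier is at least $V(\nu)+\kappa^2/2-\eta$. These blocks contribute $\lesssim Ie^{-n\kappa^2/4}$.
- If $\nu/2<z_b\le z'$, then $y_b\le2x_b/\nu$ and the fast barrier is at least $V(\nu)-\Lambda\xi/2-\xi$. By (7), these blocks contribute $\lesssim Ie^{-n(\Lambda/2-2\gamma-1)\xi}$.
- If $z_b>z'$, then $y_b\le x_b/\nu$ and $U_b-V_b\le D(z')+2\eta\le D(\nu)-5\gamma\xi+2\xi$. The fast outflow is therefore $\lesssim e^{n(D(\nu)-5\gamma\xi+2\xi)}$ times the slow outflow. By (7), these blocks contribute $\lesssim Ie^{-n(3\gamma-2)\xi}$.

All three contributions are exponentially smaller than $I$, which is a contradiction. ∎

### 5.2 How a deserted market empties

A deserted market can be rescued by fast traders who are leaving another market. We show that a deserted market with about as much slow mass, or more, is then still available.

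**Lemma 3.** *Let $u\in\{u_0,u_1\}$. Suppose that at some time $w_a\le u$ and $x_a\ge e^{-n\xi_0}$. Then there is a market $a'$, with $x_{a'}\ge x_a$ at that time, such that $w_{a'}\le u$ at a strictly later time. Between these times, inclusive, $w_{a'}\le Bu$ and $x_{a'}$ changes by a factor $1+o(1)$. If $x_a\ge1/\lambda$, we may take $a'=a$.*

*Proof.* For some $v=u(4\lambda)^j$ with $0\le j<M$, no $w_m$ lies in $(v,4\lambda v]$. Note that $4\lambda v\le Bu\le u_2$. At the initial time, define
$$\mathcal E=\{m:w_m\le v\},\qquad \mathcal F=\{m\notin\mathcal E:y_m\ge e^{-2n\xi_0}\}.$$
The set $\mathcal F$ is nonempty, since $\mathcal E$ holds fast mass at most $v$.

If $x_a\ge1/\lambda$, take $a'=a$. Otherwise let $a'$ be the member of $\mathcal E$ with the most slow traders. In both cases $\sum_{\mathcal E}x_m\le\lambda x_{a'}$.

Consider the next $\tau=e^{n\tilde V(2\lambda v)}$ blocks. All slow barriers are at least $U(1)-\eta$. So the total slow outflow is
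$$\lesssim e^{-n(\kappa-u_2/\kappa-\eta)}\le e^{-n\kappa/2}.$$
This is negligible compared with $x_{a'}$, and with $y_m$ for $m\in\mathcal F$.

We have $\kappa\lambda v/4\ge25\xi_0$. As long as $w_m\ge3\lambda v$ on $\mathcal F$, the total fast outflow from $\mathcal F$ is therefore $\lesssim e^{-24n\xi_0}$. Each market in $\mathcal F$ then keeps at least $1-o(1)$ times its initial fast mass. Hence $w_m\ge(4-o(1))\lambda v$ on $\mathcal F$, and the condition persists for all $\tau$ blocks.

The fast mass outside $\mathcal F$ thus stays below
$$(1+o(1))\lambda v\,x_{a'}+(M+1)e^{-2n\xi_0}.$$
So $w_{a'}\le\lambda v+o(1)\le Bu$ throughout. If $w_{a'}>u$ at all later times in this period, then $a'$ sends into $\mathcal F$ a fast mass
$$\gtrsim\tau\,e^{-n(\tilde V(\lambda v)+\eta+\xi_0)}\ge e^{23n\xi_0}.$$
This contradicts (F2). ∎

**Lemma 4.** *There is no period of $\tau_*=e^{n(V(z_+)-\kappa/2)}$ consecutive blocks in each of which some market has $w_m\le u_2$ and $x_m\ge\frac12e^{-n\xi_0}$.*

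*Proof.* Let $k$ be the market with the most fast traders at the start of such a period, so that $y_k\ge(1-\nu)/M$. As long as its fast barrier is at least $V(z_+)-\kappa/4$, its total outflow of either class during the period is $o(1)$. Since $x_k\le\nu$ always, we then have $z_k\le z_++o(1)$. The barrier condition therefore persists for the whole period.

A market with $w_m\le u_2$ has fast barrier below $U(1)$, so it is not $k$. Such markets send to $k$ a slow mass
$$\gtrsim\tau_*\,e^{-n(U(1)+u_2/\kappa+\eta+\xi_0)}\ge e^{n\kappa/4},$$
by (5). This contradicts (F2). ∎

### 5.3 Every market collapses

We now prove parts 1 and 2 of the theorem.

*Collapses never stop.* Suppose a deserted market has slow mass at least $e^{-n\xi_0}$. Apply Lemma 3 with $u=u_0$ repeatedly, each time to the market $a'$ just obtained. Stop when an application ends with $x_{a'}<e^{-n\xi_0}$. We call this period a *drain*, and we call the current $a'$ the *tracked* market.

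The tracked market always has $w\le Bu_0=u_1/2$ and $x\ge\frac12e^{-n\xi_0}$. By Lemma 4, the drain ends within $e^{O(n)}$ blocks. Passing from one tracked market to the next never decreases the tracked slow mass. So the total slow outflow from tracked markets is at least the initial slow mass minus $e^{-n\xi_0}$.

At the end of a drain, Lemma 2 applies. After a *recovery* period of $e^{O(n)}$ blocks, it gives a deserted market with slow mass $\gtrsim e^{-n\xi}$, where $\xi\le\xi_0/\Lambda$. This starts a new drain.

A first drain exists by Proposition 2 and Lemma 1, applied with $\mathcal S=\emptyset$ and a sufficiently small fixed $\xi<\xi_0$. Drains and recoveries therefore alternate forever. At the end of each drain the tracked market has share at most $2e^{-n\xi_0}$. This gives part 2 with $c_0=\xi_0/3$.

*Each market loses its fast traders.* Fix a market $k$. Suppose that $w_k>u_1$ throughout a cycle, meaning a recovery and the following drain. Then $k$ is never tracked in this drain.

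In each block of the drain, the slow outflow from $k$ is $\lesssim e^{-n(\tilde U(u_1)-\eta)}$. The slow flow from the tracked market to $k$ is $\gtrsim e^{-n(\tilde U(u_1/2)+\eta+\xi_0)}$. The latter is exponentially larger, because
$$\tilde U(u_1)-\tilde U(u_1/2)\ge\kappa u_1/8\ge25\xi_0 .$$
By (F1), the net gain of $x_k$ during the drain is therefore $\gtrsim$ the total slow outflow from tracked markets. That outflow is $\gtrsim e^{-n\xi}$. During the recovery, $x_k$ loses only $\lesssim e^{-3n\xi}$.

Thus $x_k$ increases by at least $e^{-n\xi_0}$ over the cycle. Since $x_k\le1$, this cannot happen in more than $e^{n\xi_0}$ consecutive cycles. From any starting time, we therefore reach $w_k\le u_1$ within $e^{O(n)}$ blocks.

*It then loses its slow traders.* If $x_k\ge1/\lambda$ at that time, apply Lemma 3 repeatedly with $u=u_1$ and $a'=k$. Throughout these applications $w_k\le u_2$. By Lemma 4, within $e^{O(n)}$ blocks one of them ends with $x_k<1/\lambda$.

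In either case we reach a time with $x_k<\varepsilon/2$ and $w_k\le u_1$. The share of $k$ is then at most $(1+u_1+o(1))\,\varepsilon/2<\varepsilon$.

All barriers are bounded uniformly on $\Theta$. So the waiting times above, together with the initial transient, total at most $e^{C_0n}\le\beta^{C_0/r}$ rounds for a suitable $C_0$. This proves part 1. Part 3 is contained in Proposition 1. ∎

## 6 Summary and outlook

Coexistence and dominance do not exhaust the long-time behaviour of traders who learn to choose among double auctions. For any number of similar unfair markets, suitable populations of decisive traders make every market collapse infinitely often. The two classes learn by the same rule. The separation of time scales that drives the turnover comes only from their different chances of having an order executed.

The result concerns the infinite population, buying preferences satisfying (2), and $\beta\ge r^{-K}$ with a $K$ that we have not made explicit. It allows arbitrarily long memory, but does not cover the limit $r\to0$ at fixed $\beta$. It also does not cover the population $(p_1,p_2)=(0.8,0.2)$ studied in [1].

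We have not shown that the motion is periodic. For $M\ge3$, the theorem implies that at least two markets have share above $(1-\varepsilon)/(M-1)$ infinitely often. Whether every market repeatedly regains a substantial share remains open.

## Appendix A: Transition rates

We prove Proposition 1. The buyer fractions $\phi_m(s)$ are deterministic, so a single trader follows a time-inhomogeneous Markov chain. We call a probability *negligible* if it is $e^{-\Omega(n^2)}$.

**Preliminary bounds.** Let $q_-$ and $q_+$ be the smallest and largest values of $1-t_{cm}$ over all classes, markets and $\phi\in[p_2,p_1]$. When all biases equal $\theta_0$, write $Q=Q(\theta_0)>\frac12$. Since $g\ge1$, we have $q_+\le1-Q<\frac12$. An invalid ask always fails, so $q_-\ge(1-p_1)(1-Q)>(1-Q)/2$. Hence $q_+^2<q_-$.

The inequalities $q_+<\frac12$ and $q_+^2<q_-$ persist for nearby biases. We can thus fix $\Gamma$ with
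$$\log(q_+/q_-)<\Gamma<\log(1/q_+).\tag{8}$$

Positive scores have density below $1$. Given the past and the choice of market $m$, the probability of making no good trade is therefore at most $1-t_{cm}+1/n$.

The sum $\sum_mA_m$ is a convex combination of its initial value and past scores. By convexity, $\mathbb E\exp((\sum_mA_m)^2/4)$ is bounded uniformly in time. So the event $\sum_mA_m>n$ is negligible in any given round.

Call it a *blunder* to choose a market whose attraction is more than $n^2/\beta$ below the maximum. In each round this has conditional probability at most $Me^{-n^2}$.

Let $\ell$ be the largest integer, and $T$ the smallest, such that
$$(1-r)^\ell\,\frac r{2n}>\frac{n^2}\beta,\qquad \beta n(1-r)^{T-2}\le1 .$$
Both $\log n$ and $\log(1/r)$ are $o(\log\beta)$. Hence $\ell$ and $T$ are $n+o(n)$, with $\ell<n<T-2$.

A good trade at $m$, made without a blunder, gives $m$ a lead of at least $r/n-n^2/\beta\ge r/(2n)$ over all other attractions. While the trader chooses $m$, this lead shrinks by at most a factor $1-r$ per round. This proves the following fact.

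**(P)** *In the absence of blunders, a good trade at $m$ is followed by at least $\ell$ further choices of $m$.*

Fix a class. Let $h(s)$ be the home at the start of round $s$, and put $H_m(s)=\mathbb P(h(s)=m)$. By (P), choosing a market other than home requires either a recent blunder or $\ell$ consecutive rounds without a good trade. For $s\ge\ell$ this has probability $\lesssim q_+^n$. Consequently
$$|X_m(s)-H_m(s)|\lesssim q_+^n,\qquad |H_m(s+1)-H_m(s)|\lesssim q_+^n .\tag{9}$$
A trader who chooses home in two consecutive rounds does not change market. Since $q_+<\frac12$ and $e^n\ge\beta^{1/(2r)}$, part 3 of the theorem follows for $c_0\le\frac14$.

**One block.** Suppose that $H_m(s)\ge e^{-n\Gamma}$ for both classes and all markets at the start $s$ of a block. For $s=s_0$ this follows from Proposition 2, whose proof uses only the preliminary bounds above.

By (8) and (9), both $H_m(s')$ and $X_m(s')$ equal $(1+o(1))H_m(s)$ whenever $|s'-s|\le n^2$. This gives the claim about shares. It also shows that the failure probability at $m$ is $q+o(1)$ throughout these rounds. Here $q=e^{-U_m(z_m)}$ or $e^{-V_m(z_m)}$, according to the class.

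*Upper bound.* Suppose $h(s)=m\ne h(s+T)$, and consider the first change of home in the block. Outside negligible events, the preceding good trade took place at $m$ in some round $s'\ge s-n^2$. By (P), it was followed by $\ell$ rounds at $m$ without a good trade.

For given $s'$, this has probability at most $H_m(s'+1)(q+o(1))^\ell$. Summing over the $O(n^2)$ values of $s'$ gives a probability $\lesssim H_m(s)q^n$. The negligible events are absorbed because $H_m(s)\ge e^{-n\Gamma}$.

*Lower bound.* Fix $j\ne m$, and consider the following sequence of events.

1. The trader has home $m$, makes a good trade there in round $s$ without a blunder, and ends that round with $\sum_iA_i\le n$. This has probability at least $H_m(s)/3$.
2. The next $\ell$ rounds are failures at $m$. The lead of $m$ exceeds $n^2/\beta$ in these rounds, so the conditional probability is at least $(q-o(1))^\ell$.
3. The next $T-2-\ell$ rounds are failures at any markets. The conditional probability is at least $q_-^{T-2-\ell}=e^{-o(n)}$.
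4. The last round of the block is a good trade at $j$. By then all attractions lie in $[0,1/\beta]$, so the conditional probability is at least $1/(3eM)$.

Together these events give $h(s+T)=j$, with probability $\gtrsim H_m(s)q^n$. This proves (4) for the block.

**Induction.** The bounds just proved give
$$H_m(s+T)\ge H_m(s)\big(1-q_+^ne^{o(n)}\big)+\big(1-H_m(s)\big)\,q_-^ne^{-o(n)} .$$
The right side increases with $H_m(s)$. At $H_m(s)=e^{-n\Gamma}$ it is at least $e^{-n\Gamma}$, by the first inequality in (8). The hypothesis therefore holds at the start of the next block. None of the error terms depends on the block. ∎

## Appendix B: The initial transient

We prove Proposition 2.

In case (b), the initial lead of $1$ acts like a good trade in (P). Up to round $s_0$, the probability of a blunder or of $\ell$ consecutive rounds without a good trade is $o(1)$. The weights at $s_0$ are therefore $\omega_{cm}+o(1)$, and the claim follows from the assumption in (b).

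In case (a), let $e_c(s)$ be the probability that a trader of class $c$ has had no positive score before round $s$. Such a trader chooses uniformly. The first positive score is good except with probability $O(1/n)$. By (P), the trader then stays at that market up to round $s_0$, except with probability $o(1)$. Uniformly for $s\le s_0$, we obtain
$$M X_{cm}(s)=e_c(s)+Q(\theta_m)\sum_{s'<s}e_c(s')\,g(p_c,\phi_m(s'))+o(1).\tag{10}$$
Since $e_c(0)=1$, $g\ge1$ and $Q\ge\frac12$, the right side is at least $\frac12-o(1)$. Together with (9), this bounds all masses below.

Choose markets $m,j$ with $L=\log\big(Q(\theta_m)/Q(\theta_j)\big)>0$, and put
$$\delta=\max_{s\le s_0}|\phi_m(s)-\phi_j(s)| .$$
Condition (2) implies $p_2>\frac13$. Hence $p_1-p_2<\frac16$ and $|\partial_\phi\log g|\le\frac92$. By (10), for both classes,
$$-\tfrac92\delta-o(1)\le\log\frac{X_{cm}(s)}{X_{cj}(s)}\le L+\tfrac92\delta+o(1).$$

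The log-odds of class 1 against class 2 at the two markets thus differ by at most $L+9\delta+o(1)$. The logistic function has slope at most $\frac14$, so (1) gives
$$\delta\le\frac{L+9\delta}{24}+o(1),\qquad\text{that is,}\qquad \delta\le\frac L{15}+o(1).$$
At round $s_0$ it follows that
$$\log\frac{t_{2m}}{t_{2j}}\ge L-\tfrac92\delta\ge\tfrac7{10}L-o(1).$$
By (9), replacing choices with homes changes this by $o(1)$. So $V_m(z_m)-V_j(z_j)$ is bounded below by a positive constant. ∎
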